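# A Short Proof for Stochastic Lot Sizing with Non-Crossing Random Lead Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Küçükyavuz showed that uncapacitated lot sizing on a scenario tree with random lead times is solvable in polynomial time if orders do not cross. We give a short, self-contained proof of their theorem and of the semi-Wagner-Whitin property behind it. Under the same assumptions, the proof also yields the $\mathcal O(N^2)$ bound of Jiang and Guan for a tree with $N$ nodes.

**Key words:** lot sizing, scenario tree, random lead times, cumulative orders, dynamic programming.

## 1. Introduction

This note concerns uncapacitated lot sizing when demands, costs and lead times are revealed along a scenario tree with $N$ nodes. Assuming that no order overtakes an earlier one, Huang and Küçükyavuz [4, Theorem 6] solve the problem in $\mathcal O(\max\{B,H\}N^3)$ time. Here $B$ is the largest number of children of a node, and $H$ is the largest number of holding cost terms that their recursion charges to one node. Most of their work goes into a structural result, the semi-Wagner-Whitin property [4, Proposition 5].

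We derive both results from one identity: each inventory is a *single* cumulative order minus a constant. Lead times only determine which cumulative order this is. Once they have been absorbed in this way, neither the structural argument nor the algorithm has to follow shipments in transit.

**Relevant literature.** The deterministic theory starts with Wagner and Whitin [9]. For scenario trees with zero lead times, Guan and Miller [3] prove the structural result under the name production path property, and Guan [2] gives a quadratic algorithm that allows backlogging. For random lead times, Jiang and Guan [5] improve the running time of [4] to $\mathcal O(N^2)$. Thus the bound proved here is known, and our contribution is the proof. We have had access only to the abstract of [5], so the step-by-step comparison in Section 5 is with [4].

The ingredients also have precedents. Kaplan [6] and Ehrhardt [1] use the absence of crossing to reduce the state to stock on hand plus stock on order. Cumulative production levels are a familiar device in deterministic lot sizing; see [7, 8] for recent treatments. They are also the states of the algorithm in [4], whose allocation of holding costs we keep, but there they are introduced after the structural proof. Our perturbation is the order shift of [4] expressed in these variables. Choosing a solution with fewest positive entries is the textbook way to obtain a basic solution of a linear program. None of the cited results is assumed below.

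**Outline.** Section 2 states the model. Section 3 introduces the change of variables for zero lead times. Section 4 proves the structural property and the running time in general, and Section 5 lists the steps that are no longer needed.

## 2. The lot-sizing problem on a scenario tree

We follow the notation of [4]. The tree has node set $\mathcal V$ and root $1$. Node $n$ has period $t_n$, probability $p_n$ and parent $a_n$. The set $\mathcal P_n$ is the path from the root to $n$, and $\mathcal V_n$ is the subtree rooted at $n$; both contain $n$. The set $\mathcal C_n^k$ consists of the nodes of $\mathcal V_n$ in period $t_n+k$.

Each node has a demand $d_n$, a setup cost $f_n$, a unit order cost $c_n$, a unit holding cost $h_n$ and an integer lead time $\ell_n$, all nonnegative. Write
$$D_n=\sum_{j\in\mathcal P_n}d_j,\qquad \mathcal R_n=\{j\in\mathcal P_n: t_j+\ell_j=t_n\}.$$
Thus $\mathcal R_n$ indexes the orders arriving at $n$. We give the root a formal parent $a_1=0\notin\mathcal V$, with $\mathcal P_0=\emptyset$, $D_0=0$ and $\mathcal C_0^1=\{1\}$.

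With setups $x$, orders $y$, inventories $z$ and $z_0=0$, the problem is
$$
\begin{array}{lll}
\min & \sum_{n\in\mathcal V}p_n(f_nx_n+c_ny_n+h_nz_n)\\[2pt]
\text{s.t.} & z_{a_n}+\sum_{j\in\mathcal R_n}y_j=z_n+d_n, & n\in\mathcal V,\\[2pt]
& 0\le y_n\le M_nx_n,\quad z_n\ge0,\quad x_n\in\{0,1\}, & n\in\mathcal V,
\end{array}\tag{1}
$$
where $M_n\ge\max_{m\in\mathcal V_n}D_m-D_{a_n}$. Throughout, *orders do not cross*: the arrival period $t_j+\ell_j$ is nondecreasing along every path from the root. Running times count arithmetic operations and comparisons.

## 3. Cumulative orders with zero lead times

Define the cumulative orders
$$Y_n=\sum_{j\in\mathcal P_n}y_j,\qquad Y_0=0.$$
If all lead times are zero, then $y_n=Y_n-Y_{a_n}$ and $z_n=Y_n-D_n$. The task is then to label the tree with numbers that are nondecreasing along paths and respect given lower bounds. The cost is affine in the labels, apart from a fixed charge for each strict increase.

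A connected group of equal labels can slide up or down until it meets a neighboring label or a lower bound. This suggests that the lower bounds are the only labels needed. We now show that the problem with lead times has the same form, and prove the assertion in that setting.

## 4. Stochastic lot sizing with random lead times

### 4.1. Reformulation

For $m\in\mathcal V$, let $b_m$ be the last node $j$ on $\mathcal P_m$ with $t_j+\ell_j\le t_m$, and let $b_m=0$ if there is none. Because orders do not cross, the orders received up to and including node $m$ are exactly those placed on $\mathcal P_{b_m}$. The balance equations in (1) are equivalent to their sums along the paths $\mathcal P_m$, and these say that inventory equals total receipts minus total demand. Hence
$$y_m=Y_m-Y_{a_m},\qquad z_m=Y_{b_m}-D_m\qquad(m\in\mathcal V).\tag{2}$$

Call a vector $Y$ with $Y_0=0$ a *plan* if all the quantities in (2) are nonnegative. Its *cost* is the objective of (1), with $x_n=1$ exactly when $y_n>0$. Every feasible solution of (1) gives a plan of no greater cost. Conversely, a plan gives a feasible solution of the same cost if its positive orders satisfy $y_n\le M_n$.

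### 4.2. Semi-Wagner-Whitin property

Call a plan *tight* if, for every $n\in\mathcal V$,
$$y_n>0\quad\Longrightarrow\quad Y_n=D_m\ \text{ for some } m \text{ with } b_m\in\mathcal V_n.\tag{3}$$
The condition $b_m\in\mathcal V_n$ means that $m\in\mathcal V_n$ and that the order placed at $n$ has arrived by period $t_m$. By induction from the root, all entries of a tight plan lie in
$$\mathcal S=\{0\}\cup\{D_m:m\in\mathcal V\}.$$

**Proposition 1.** *Suppose that orders do not cross and that a plan exists. Then some tight plan has minimum cost among all plans, and it gives an optimal solution of* (1).

*Proof.* Take any plan. Among the plans that cost no more, choose $Y$ so that $(y,z)$ has the fewest positive entries. Suppose that (3) fails at $n$, and add a real number $\delta$ to $Y_j$ for every $j$ in
$$\mathcal K=\{j\in\mathcal V_n:Y_j=Y_n\}.$$
By (2), only positive entries of $(y,z)$ move:

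- An order $y_j$ moves only if exactly one of $j,a_j$ is in $\mathcal K$. Then $j=n$ or $Y_j\ne Y_{a_j}$, so $y_j>0$.
- An inventory $z_m$ moves only if $b_m\in\mathcal K$. Then $z_m=Y_n-D_m$, which is nonzero because (3) fails at $n$.

The values of $\delta$ that give a plan form a closed interval, which contains $0$ and is bounded below by $-y_n$. With $x$ held fixed, the objective is affine in $\delta$ and nonnegative on this interval, so it attains its minimum at a finite endpoint. At that endpoint a positive entry has become zero and no zero entry has moved. In particular, no new setup is needed. We have found a plan of no greater cost with fewer positive entries, a contradiction.

Thus every plan can be replaced by a tight one at no extra cost. There are finitely many tight plans, so the cheapest of them has minimum cost among all plans. Finally, $Y_j\ge Y_{b_j}\ge D_j$ for all $j\in\mathcal V$, so each positive order of a tight plan satisfies
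$$y_n=D_m-Y_{a_n}\le D_m-D_{a_n}\le M_n.\qquad\square$$

**Remark 1.** Condition (3) gives the property exactly as stated in [4, Proposition 5]. Let $i$ be the node of $\mathcal C_n^{\ell_n}$ on $\mathcal P_m$, so that $m\in\mathcal V_i$. Since orders do not cross, the orders on $\mathcal P_n$ consist of all those received before $i$, which total $z_{a_i}+D_{a_i}$, and those in $\mathcal R_i\cap\mathcal P_n$. Therefore $Y_n=D_m$ reads
$$z_{a_i}+\sum_{j\in\mathcal R_i\cap\mathcal P_n}y_j=D_m-D_{a_i}.$$

### 4.3. The algorithm

It remains to find a cheapest plan with entries in $\mathcal S$. If $Y_{b_m}=u$, the holding cost and the constraint $z_m\ge0$ are together expressed by
$$q_m(u)=\begin{cases}p_mh_m(u-D_m)&\text{if }u\ge D_m,\\ +\infty&\text{otherwise.}\end{cases}$$
For $u\in\mathcal S$, define from the leaves upward
$$g_n(u)=\sum_{m:\,b_m=n}q_m(u)+\sum_{j\in\mathcal C_n^1}v_j(u),\qquad n\in\mathcal V\cup\{0\},\tag{4}$$
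$$v_n(u)=\min\Big\{g_n(u),\ \ p_nf_n-p_nc_nu+\min_{w\in\mathcal S,\ w>u}\big[p_nc_nw+g_n(w)\big]\Big\},\qquad n\in\mathcal V.\tag{5}$$
Empty sums are $0$ and empty minima are $+\infty$. The bracketed expression does not involve $u$, so Algorithm 1 maintains the inner minimum as a running value $r$.

> **Algorithm 1.** Dynamic program for (1).
>
> 1. Sort $\mathcal S$, compute every $b_m$, and form the lists $\{m:b_m=n\}$.
> 2. For each $n\in\mathcal V$, children before parents, set $r\leftarrow+\infty$. Then, for each $u\in\mathcal S$ in decreasing order:
>    - compute $g_n(u)$ from (4);
>    - set $v_n(u)\leftarrow\min\{g_n(u),\ p_nf_n-p_nc_nu+r\}$;
>    - set $r\leftarrow\min\{r,\ p_nc_nu+g_n(u)\}$.
> 3. Return $g_0(0)$, computed from (4).

**Theorem 2.** *If orders do not cross, then in $\mathcal O(N^2)$ time one can find an optimal solution of* (1) *or determine that it is infeasible.*

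*Proof.* Consider the vectors $Y$ with entries in $\mathcal S$ that have $Y_0=0$ and are nondecreasing along paths. Charge each $n\in\mathcal V$ its setup and order cost, and charge each term $q_m(Y_{b_m})$ to node $b_m$. The total charge is the cost of $Y$ if $Y$ is a plan, and $+\infty$ otherwise.

The charge to $n$ depends only on $Y_{a_n}$ and $Y_n$. Once $Y_n$ is fixed, the subtrees of its children can therefore be optimized separately. By induction, $v_n(u)$ is the least total charge to $\mathcal V_n$ given $Y_{a_n}=u$: the two alternatives in (5) are $Y_n=u$ and $Y_n=w>u$. By Proposition 1, $g_0(0)$ is the optimal value of (1), or $+\infty$ if (1) is infeasible. Following the stored minimizers down from the root recovers an optimal plan $Y$.

To make sure that this plan respects the bounds $M_n$, use the following tie-breaking rule in (5): take the smallest minimizing value of $Y_n$. Then $Y_n\le U:=\max\{Y_{a_n},\max_{m\in\mathcal V_n}D_m\}$. Indeed, replacing $Y_j$ by $\min\{Y_j,U\}$ throughout $\mathcal V_n$ leaves a plan with entries in $\mathcal S$ and increases no order or inventory. Since $Y_{a_n}\ge D_{a_n}$, it follows that $y_n\le M_n$.

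Each $b_m$ is found by one walk along $\mathcal P_m$, so Step 1 takes $\mathcal O(N^2)$ time. For fixed $u$, the sums in (4) contain $2N$ terms over all $n$ together, because each $q_m$ and each $v_j$ occurs once. The remaining work is constant for each pair $(n,u)$. Since $|\mathcal S|\le N+1$, the total is $\mathcal O(N^2)$. $\square$

**Remark 2.** Theorem 2 implies the $\mathcal O(\max\{B,H\}N^3)$ bound of [4, Theorem 6]. Zero lead times correspond to $b_m=m$, so it also implies [4, Theorem 3].

## 5. Conclusions

For non-crossing orders, starting from identity (2) simplifies the argument of [4] in three ways.

1. Orders that arrive together need no preliminary exchange argument, and the horizon needs no dummy layer. Proposition 1 does not refer to arrival times, and its proof applies unchanged when no inventory depends on $\mathcal K$.
2. One perturbation proves the semi-Wagner-Whitin property. It replaces the separate treatment of the two shift directions, the backward pass through the nodes, and the case analysis that transfers the property from a later order to an earlier one.
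3. One recursion, on one set of states, serves all nodes. Counting its terms over the whole tree removes the factor $\max\{B,H\}$, and a running minimum removes a factor $N$. This reaches the bound of [5] with no analysis of the shape of the value function.
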